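\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,parskip}
\usepackage[colorlinks]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Dec}{\mathsf{Dec}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{A simple proof of the optimal bounds\\ for learning quantum phase states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arunachalam, Bravyi, Dutt and Yoder proved that learning an $n$-qubit phase state of degree $d$ takes $\Theta(n^d)$ copies with non-adaptive separable measurements and $\Theta(n^{d-1})$ copies with entangled measurements. We give a short, self-contained proof of this theorem. Its hardest part, the entangled upper bound, follows from the separable upper bound by the triangle inequality: each of the $n$ rounds of the separable algorithm has an almost certain answer, so all rounds can be run on the same copies. The argument needs no pretty good measurement, no Reed--Muller weight distribution and no mixing estimate. It also gives an entangled learner with $O(n^{3d-2})$ gates, which answers a question of the same authors. For the separable lower bound, we replace the entropy argument by the Cauchy--Schwarz and H\"older inequalities.
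\end{abstract}

\section{Introduction}

How many copies of a quantum state are needed to identify it within a known family? The answer, called the \emph{sample complexity} of the family, can depend on whether the copies may be measured together. Phase states, which include graph states and hypergraph states, are a basic example of this dependence. A binary phase state of degree $d$ on $n$ qubits is
\begin{equation}\label{eq:state}
\ket{\psi_f}=2^{-n/2}\sum_{x\in\{0,1\}^n}(-1)^{f(x)}\ket{x},
\qquad
f(x)=\sum_{J\subseteq[n],\ |J|\le d}\alpha_J\prod_{j\in J}x_j \pmod 2 .
\end{equation}
The constant term affects only the global phase. We therefore assume that the unknown polynomial has $\alpha_\emptyset=0$, and ask the learner to output all the other coefficients.

There are two measurement models. A learner with \emph{separable} measurements chooses an orthonormal basis for each of its $M$ copies in advance, possibly at random, and processes the outcomes classically. A learner with \emph{entangled} measurements may apply any measurement to $\ket{\psi_f}^{\otimes M}$. The main theorem of Arunachalam, Bravyi, Dutt and Yoder~\cite[Theorems 3--5]{ABDY} says that, for fixed $d\ge2$, the sample complexity is $\Theta(n^d)$ in the first model and $\Theta(n^{d-1})$ in the second. The purpose of this paper is to prove that theorem more simply.

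\subsection{Summary of contributions}

Throughout, $n\ge2$ and $1\le d\le n$. Define
\begin{equation}\label{eq:parameters}
N=\sum_{j=1}^{d}\binom nj,\qquad L=\sum_{j=0}^{d-1}\binom{n-1}{j},\qquad m=2^{d+1}L .
\end{equation}
Here $N$ counts the unknown coefficients of $f$, and $L$ counts the coefficients of one partial derivative. Table~\ref{tab:results} lists the four bounds that we prove. The upper bounds hold for all $d$, and so imply the bounds $O(2^dn^d)$ and $O((2n)^{d-1})$ of~\cite{ABDY}. Since $N\ge(n/d)^d$, the lower bounds match them for fixed $d$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Measurements & Copies sufficient & Copies necessary & Time\\
\hline
Separable & $nm\le30n^d$ (Theorem~\ref{thm:sep}) & $(N-4)/5$ if $d\ge2$ (Theorem~\ref{thm:seplower}) & $O(n^{3d-2})$\\
\hline
Entangled & $m\le30n^{d-1}$ (Theorem~\ref{thm:ent}) & $(N-4)/n$ (Theorem~\ref{thm:entlower}) & $O(n^{3d-2})$\\
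\hline
\end{tabular}
\caption{Learning binary phase states. The algorithms succeed with probability at least $1-2^{-n}$ on every $f$. The lower bounds apply to success probability $1/10$ on a uniformly random $f$.}
\label{tab:results}
\end{table}

\paragraph{Earlier proofs.}
Degree one is solved by the Bernstein--Vazirani algorithm~\cite{BV}, and degree two by measurements on pairs of copies~\cite{Rot,Mon}. For general $d$ we know of two proofs of the entangled upper bound. Both analyze the pretty good measurement (PGM).

The proof in~\cite{ABDY} bounds the error of the PGM by a sum of overlaps between phase states. It controls that sum with a theorem on the weight distribution of Reed--Muller codes~\cite{ASW}.

The closest work is that of Zhou and Leditzky~\cite{ZL}, who avoid the weight distribution. They start from the exact success probability of the PGM on a geometrically uniform ensemble and pass from fidelity to trace distance. They identify this distance with the distance from uniform of a random walk on a character group; a related classical characterization appears in~\cite{AAGW}. They then bound the mixing time of the walk by a character estimate for each of $n$ blocks of monomials. Their method covers many other ensembles, including generalized phase states.

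Our proof uses none of these steps. Beyond the analysis of the separable algorithm, which the theorem requires anyway, it needs one telescoping identity. Its error bound is a sum of $n$ square roots, as is the bound in~\cite[Theorem 7]{ZL}, but here each term comes directly from one round of the separable algorithm. The resulting measurement is also efficient. The entangled learner of~\cite{ABDY} takes exponential time, and that paper asks whether polynomial time is possible. We are not aware of an earlier answer for $d\ge3$.

\paragraph{Ideas taken from earlier work.}
The separable algorithm and its analysis are due to~\cite{ABDY}. They were already elementary, and we reprove them with explicit constants. The principle that an almost certain measurement barely disturbs a state, which can then be used again, is standard~\cite{ANTV,Win,Aar}. Lemma~\ref{lem:reuse} is a weak form of the quantum union bound~\cite{Gao}. Our contribution to the upper bound is the observation that these two ingredients suffice.

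The fourth moment behind the separable lower bound is also the one used in~\cite{ABDY}, following~\cite{BMS}. We shorten its proof, and we deduce the lower bound without Shannon entropy or Fano's inequality, in the spirit of Arimoto's converse~\cite{Ari}. The entangled lower bound is the usual dimension count~\cite{Nay}. All of these ingredients are proved below.

\paragraph{Adaptivity.}
The lower bound proof in~\cite{ABDY} fixes the bases in advance, and so does ours. This assumption cannot be dropped from the theorem: Bittel et al.~\cite{BEGMS} learn stabilizer states, and hence degree-two phase states, with $O(n)$ adaptive single-copy measurements.

\subsection{Proof sketch}

\paragraph{Separable measurements.}
Measuring qubit $i$ in the $X$ basis and the other qubits in the $Z$ basis reveals the $i$th partial derivative of $f$ at a random point. Interpolation from $m$ such points recovers the derivative except with probability $16^{-n}$. There are $n$ derivatives, so $nm$ copies suffice.

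\paragraph{Entangled measurements.}
It is the observation of the random points that destroys the copies, and the learner has no use for these points after interpolating. So we interpolate in superposition and measure only the resulting polynomial. Projecting onto the correct answer moves the state by at most $4^{-n}$. After all $n$ rounds it has moved by at most $n4^{-n}$, so one batch of $m$ copies suffices.

\paragraph{Lower bounds.}
The $2^N$ candidate states lie in a space of dimension $2^{nM}$, which gives the entangled bound. In a fixed basis, a random phase state has expected collision probability at most three times that of the uniform distribution. H\"older's inequality multiplies these factors over the copies, and $3^M$ takes the place of $2^{nM}$.

\subsection{Open questions}

\emph{Adaptive measurements.} Do $O(n^{d-1})$ adaptive single-copy measurements suffice when $d\ge3$?

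\emph{Runtime for generalized phase states.} The decoder in Section~\ref{sec:general} is an exhaustive search. Can the same number of copies be achieved in polynomial time? See~\cite{ELS} for efficient algorithms when the modulus is a power of two.

\paragraph{Organization.}
Section~\ref{sec:prelim} contains notation and three elementary facts. Section~\ref{sec:binary} proves the four bounds. Section~\ref{sec:general} extends the argument to generalized phase states.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\calP_q(n,d)$ be the set of multilinear polynomials in $n$ variables of degree at most $d$ with coefficients in $\ZZ_q$, evaluated on $\{0,1\}^n$. We omit the subscript when $q=2$. Write $x_J=\prod_{j\in J}x_j$. The bound $m\le30n^{d-1}$ follows from $4e^2<30$ and
\[
(2/n)^{d-1}L\le\sum_{j=0}^n\binom nj(2/n)^j=(1+2/n)^n\le e^2 .
\]

Once an index $i\in[n]$ is fixed, we write a string as $x=(x_i,y)$, where $y$ consists of the other $n-1$ bits. The $i$th \emph{partial derivative} of $f=\sum_J\alpha_Jx_J$ is
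\[
D_if(y)=f(1,y)-f(0,y)=\sum_{J\ni i}\alpha_J\,y_{J\setminus\{i\}} .
\]
Every $\alpha_J$ with $J\neq\emptyset$ appears in one of these expansions, which gives the following.

\begin{fact}\label{fact:read}
If $f\in\calP_q(n,d)$, then each $D_if$ belongs to $\calP_q(n-1,d-1)$, a set of size $q^L$. All non-constant coefficients of $f$ can be read off from $D_1f,\dots,D_nf$.
\end{fact}

\subsection{Useful lemmas}

Both lemmas in this subsection are well known.

\begin{lemma}\label{lem:distance}
If $g\in\calP_q(n,k)$ has a nonzero coefficient, then $\Pr_x[g(x)\ne0]\ge2^{-k}$ for uniform $x\in\{0,1\}^n$.
\end{lemma}

\begin{proof}
Take a monomial $x_S$ of largest degree in $g$, and fix the variables outside $S$ arbitrarily. The coefficient of $x_S$ is unchanged, so the restricted polynomial is nonzero. If $x_T$ is one of its monomials of smallest degree, then its value at the indicator vector of $T$ is the nonzero coefficient of $x_T$. Thus every restriction is nonzero on at least one of its $2^{|S|}\le2^k$ inputs.
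\end{proof}

\begin{lemma}\label{lem:reuse}
Let $\ket\Psi$ be a unit vector, let $P_1,\dots,P_n$ be orthogonal projectors, and put $\varepsilon_i=\|(I-P_i)\ket\Psi\|^2$. Then
\[
\|P_n\cdots P_1\ket\Psi\|^2\ge1-2\sum_{i=1}^n\sqrt{\varepsilon_i}.
\]
\end{lemma}

\begin{proof}
Apply the identity $I-P_n\cdots P_1=\sum_{i}P_n\cdots P_{i+1}(I-P_i)$ to $\ket\Psi$. The $i$th term has norm at most $\sqrt{\varepsilon_i}$, so $r=\|P_n\cdots P_1\ket\Psi\|\ge1-\sum_i\sqrt{\varepsilon_i}$. Finally, $r^2\ge2r-1$.
\end{proof}

\section{Learning binary phase states}\label{sec:binary}

\subsection{Learning with separable measurements}

Let $\ket\Psi=\ket{\psi_f}^{\otimes m}$, and let $W_i$ apply a Hadamard gate to qubit $i$ of every copy. \emph{Round $i$} of the algorithm of~\cite{ABDY} measures $W_i\ket\Psi$ in the computational basis. Write the outcome as $z=((c^k,y^k))_{k\in[m]}$, where $c^k$ is the bit found on qubit $i$ of copy $k$. The conditions
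\begin{equation}\label{eq:system}
h(y^k)=c^k,\qquad k=1,\dots,m,
\end{equation}
form a linear system over $\FF_2$ in the $L$ coefficients of $h\in\calP(n-1,d-1)$. The round outputs $\Dec_i(z)\in\calP(n-1,d-1)$, where $\Dec_i$ is a fixed function that returns the solution whenever there is exactly one. Gaussian elimination computes such a function with $O(mL^2)$ Boolean gates.

\begin{lemma}\label{lem:round}
Round $i$ outputs $D_if$ except with probability at most $16^{-n}$.
\end{lemma}

\begin{proof}
A Hadamard gate on qubit $i$ maps $\ket{\psi_f}$ to
\[
2^{-(n-1)/2}\sum_{y}(-1)^{f(0,y)}\ket{D_if(y),y}.
\]
Hence the points $y^k$ are independent and uniform, and $D_if$ solves~\eqref{eq:system}. By Lemma~\ref{lem:distance} applied to $h-D_if$, any other $h$ solves it with probability at most $(1-2^{1-d})^m$. For $d=1$ this is zero. For $d\ge2$ we have $L\ge n$, and a second solution exists with probability at most
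\[
2^L(1-2^{1-d})^m\le2^Le^{-4L}\le16^{-n}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sep}
Non-adaptive single-qubit $X$ and $Z$ measurements on $nm\le30n^d$ copies of $\ket{\psi_f}$ suffice to learn $f$ with probability at least $1-2^{-n}$, in time $O(n^{3d-2})$.
\end{theorem}

\begin{proof}
Run rounds $1,\dots,n$, each on fresh copies, and apply Fact~\ref{fact:read}. The failure probability is at most $n16^{-n}\le2^{-n}$, and the time is $O(nmL^2)=O(n^{3d-2})$. (For $d=1$ the bits $y^k$ are unused and need not be measured.)
\end{proof}

\subsection{Learning with entangled measurements}

Algorithm~\ref{alg:ent} performs the same $n$ rounds on a single batch of copies, and observes only the output of each round.

\begin{algorithm}[h]
\caption{Learning all derivatives from the same copies}\label{alg:ent}
\textbf{Input}: $\ket\Psi=\ket{\psi_f}^{\otimes m}$
\begin{algorithmic}[1]
\For{$i=1,\dots,n$}
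\State Apply $W_i$.
\State Apply $\ket z\ket0\mapsto\ket z\ket{\Dec_i(z)}$, using a fresh $L$-qubit register.
\State Measure that register, and call the outcome $h_i$.
\State Apply $W_i^\dagger$.
\EndFor
\end{algorithmic}
\textbf{Output}: the polynomial read off from $h_1,\dots,h_n$ as in Fact~\ref{fact:read}
\end{algorithm}

\begin{theorem}\label{thm:ent}
Algorithm~\ref{alg:ent} learns $f$ from $m\le30n^{d-1}$ copies of $\ket{\psi_f}$ with probability at least $1-2^{-n}$. It uses $O(n^{3d-2})$ gates.
\end{theorem}

\begin{proof}
Iteration $i$ performs the projective measurement with projectors
\begin{equation}\label{eq:projectors}
\Pi_{i,h}=W_i^\dagger\Big(\sum_{z:\ \Dec_i(z)=h}\ket z\bra z\Big)W_i .
\end{equation}
Let $P_i=\Pi_{i,D_if}$. Then $\|(I-P_i)\ket\Psi\|^2$ is exactly the error probability of the separable round $i$, which is at most $16^{-n}$ by Lemma~\ref{lem:round}. By Lemma~\ref{lem:reuse}, the probability that $h_i=D_if$ for every $i$ is
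\[
\|P_n\cdots P_1\ket\Psi\|^2\ge1-2n4^{-n}\ge1-2^{-n}.
\]
To implement line 3, evaluate the circuit for $\Dec_i$ reversibly with NOT, CNOT and Toffoli gates, copy its output, and run the evaluation backwards to clear the workspace. The total gate count is $O(nmL^2)=O(n^{3d-2})$.
\end{proof}

\subsection{Lower bounds}

In this subsection $f$ is uniform among the $2^N$ polynomials in $\calP(n,d)$ with zero constant term. We consider a learner that uses $M\ge1$ copies, write $s(f)$ for its success probability on $f$, and put $p=\EE_f[s(f)]$. Lower bounds for this average also apply to learners that succeed on every $f$.

\begin{theorem}\label{thm:entlower}
Every learner satisfies $p\le2^{nM-N}$. In particular, $p\ge1/10$ requires $M\ge(N-4)/n$.
\end{theorem}

\begin{proof}
Let $E_f$ be the POVM element for the output $f$. Then $s(f)\le\operatorname{Tr}E_f$ and $\sum_f\operatorname{Tr}E_f\le2^{nM}$.
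\end{proof}

\begin{theorem}\label{thm:seplower}
Let $d\ge2$. Every learner with separable measurements satisfies $p^{M+1}\le3^M2^{-N}$. In particular, $p\ge1/10$ requires $M\ge(N-4)/5$.
\end{theorem}

We first derive the theorem from the following lemma, and then prove the lemma.

\begin{lemma}\label{lem:moment}
If $d\ge2$, then $\EE_f|\langle v|\psi_f\rangle|^4\le3\cdot4^{-n}$ for every unit vector $\ket v$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:seplower}]
If the bases are random, fix a choice whose average success probability is at least $p$. Let $p_j(u|f)$ be the probability of outcome $u\in\{0,1\}^n$ on copy $j$. Let $a(f|z)$ be the probability that the learner outputs $f$ after seeing $z=(z_1,\dots,z_M)$. Define
\[
R_0(f)=2^{-nM}\sum_za(f|z),\qquad R_j(f)=2^n\sum_up_j(u|f)^2\quad(1\le j\le M).
\]
We have $\EE_fR_0\le2^{-N}$ because $\sum_fa(f|z)\le1$, and $\EE_fR_j\le3$ for $j\geq 1$ by Lemma~\ref{lem:moment}. The Cauchy--Schwarz inequality and $a^2\le a$ give
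\[
s(f)^2=\Big(\sum_za(f|z)\prod_{j=1}^Mp_j(z_j|f)\Big)^2\le R_0(f)R_1(f)\cdots R_M(f).
\]
Since $s(f)\le1$ and $M\ge1$, H\"older's inequality with $M+1$ equal exponents gives
\[
p\le\EE_f\big[s(f)^{2/(M+1)}\big]\le\prod_{j=0}^M(\EE_fR_j)^{1/(M+1)}\le\big(3^M2^{-N}\big)^{1/(M+1)} .
\]
For $p\ge1/10$ this yields $2^N\le10\cdot30^M\le2^{4+5M}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Write $\ket v=\sum_xv_x\ket x$. Expanding the fourth power gives
\[
4^n\,\EE_f|\langle v|\psi_f\rangle|^4\le\sum_{w,x,y,z}|v_wv_xv_yv_z|\cdot\big|\EE_f(-1)^{f(w)+f(x)+f(y)+f(z)}\big| .
\]
The quadruples that split into two equal pairs contribute at most $3(\sum_x|v_x|^2)^2=3$. For any other quadruple, we find $g\in\calP(n,2)$ with $g(w)+g(x)+g(y)+g(z)=1$. The bijection $f\mapsto f+g+g(0)$ then flips the sign inside the expectation, so the term vanishes.

If $w+x+y+z\ne0$, a coordinate function serves as $g$. Otherwise the four points are distinct, since equality of two would force equality of the other two. They therefore form an affine plane, and some affine map $(\ell_1,\ell_2):\FF_2^n\to\FF_2^2$ sends them bijectively onto $\FF_2^2$. Take $g=\ell_1\ell_2$, which equals $1$ at exactly one of them.
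\end{proof}

This completes the proof of all four bounds in Table~\ref{tab:results}.

\section{Learning generalized phase states}\label{sec:general}

Let $q\ge2$ and $\omega=e^{2\pi\mathrm{i}/q}$. For $f\in\calP_q(n,d)$ with zero constant term, the generalized phase state is $\ket{\psi_f}=2^{-n/2}\sum_x\omega^{f(x)}\ket x$. The proof of Theorem~\ref{thm:ent} used only the error probability of a round to bound the number of copies, so it applies here as well. We recover the separable bounds of~\cite[Theorem 8]{ABDY}, whose measurement we use, and the entangled bounds of~\cite{ZL}.

\begin{theorem}
Let $d\ge2$ and $m_q=2^dq^3L\lceil\ln q\rceil=O(n^{d-1}q^3\log q)$. One can learn $f$ with probability at least $1-2^{-n}$ from $nm_q$ copies using non-adaptive single-qubit measurements, or from $m_q$ copies using entangled measurements. If $q$ is even, the lower bounds in Table~\ref{tab:results} hold for all learners that succeed with probability at least $1/10$ on every $f$.
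\end{theorem}

\begin{proof}
Draw $b=(b_1,\dots,b_{m_q})$ uniformly from $\ZZ_q^{m_q}$. In round $i$, measure qubit $i$ of copy $k$ in the basis $(\ket0\pm\omega^{b_k}\ket1)/\sqrt2$, and measure the other qubits in the computational basis. The latter give a uniform string $y^k$. Given this string, the outcome ``$-$'' has probability
\[
\sin^2\big(\pi(D_if(y^k)-b_k)/q\big).
\]
This is zero if $b_k=D_if(y^k)$, and at least $4/q^2$ otherwise. On outcome ``$-$'', discard every $h\in\calP_q(n-1,d-1)$ with $h(y^k)=b_k$. At the end, output the first surviving polynomial in a fixed order.

The derivative $D_if$ is never discarded. By Lemma~\ref{lem:distance}, each copy independently discards a given $h\ne D_if$ with probability at least $2^{1-d}\cdot q^{-1}\cdot4q^{-2}$. So the error probability $\varepsilon_i(b)$ of the round satisfies
\[
\EE_b[\varepsilon_i(b)]\le q^L\exp(-2^{3-d}q^{-3}m_q)\le q^{-7L}\le16^{-n}.
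\]
Running the $n$ rounds on fresh copies gives the separable upper bound.

For fixed $b$, round $i$ consists of a unitary $W_i$, a computational basis measurement and a deterministic decoder $\Dec_i$. Run Algorithm~\ref{alg:ent} on $m_q$ copies with these choices, using an output register of dimension at least $q^L$. By Eq.~\eqref{eq:projectors}, Lemma~\ref{lem:reuse} and concavity of the square root, it fails with probability at most $2\sum_i\EE_b\sqrt{\varepsilon_i(b)}\le2n4^{-n}\le2^{-n}$.

Finally, for even $q$, multiplying the coefficients by $q/2$ expresses every binary phase state as a generalized one of the same degree. The lower bounds then follow from Theorems~\ref{thm:entlower} and~\ref{thm:seplower}.
\end{proof}

\end{document}
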